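\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\LL}{\mathcal{L}}

\title{On the Exact Number of Channels for Long Words\\ in the Multiset Deletion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiset model of Levenshtein's sequence reconstruction problem, a word of length $n$ passes through $N$ channels, no two of which delete the same set of positions, and the receiver sees the outputs with their multiplicities. Junnila, Laihonen and Lehtil\"a gave a number of channels that guarantees unique reconstruction. Their bound is sharp when the multiplicities are discarded, but with multiplicities the exact number was known only for one deletion.

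We determine the exact number for every alphabet and every $t\geq1$, provided that $n\geq10^4\,t^{3/2}\sqrt{\ln(2t)}$. The result covers both exactly $t$ and at most $t$ deletions per channel. In the same range, we prove that the wordpairs which these authors suggested to be extremal are indeed extremal. Some restriction on the length is necessary: for an absolute constant $K$, the formula for exactly $t$ deletions fails whenever $Kn^{5/6}\leq t\leq n/2-1$.
\end{abstract}

\noindent\textbf{Keywords:} Levenshtein's Sequence Reconstruction, Deletion Errors, Error Patterns, Multiset Model, Extremal Wordpairs.

\section{Introduction}

This paper concerns \emph{Levenshtein's sequence reconstruction problem} \cite{Lev1}, in which a word has to be recovered from several corrupted copies. The problem models the reading of DNA-memories, where one stored strand is observed many times. In its traditional form, the copies are required to be pairwise distinct. For deletion errors, that form was solved for uncoded words in \cite{Lev2} and studied for deletion-correcting codes in, for example, \cite{GY,PGK}. Junnila, Laihonen and Lehtil\"a \cite{JLL} proposed to require instead that the \emph{error patterns} are distinct, so that an output word may be received more than once.

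We write $[a,b]$ for the set of integers from $a$ to $b$, and $\Z_q^n$ for the set of words $\bx=x_1\dots x_n$ over $[0,q-1]$. The factor $x_a\dots x_b$ is denoted by $\bx_{[a,b]}$, and $\bu^j$ is the concatenation of $j$ copies of $\bu$. We put $V_2(n,t)=\sum_{s=0}^t\binom ns$. A \emph{deletion pattern} is a set $D\subseteq[1,n]$, that is, the support of a deletion vector in the terminology of \cite{JLL}. Removing the positions in $D$ from $\bx$ gives the word $D(\bx)$.

Throughout, any word of $\Z_q^n$ may be transmitted, and the $N$ channels apply pairwise distinct deletion patterns to it. Either all patterns have size exactly $t$, or all have size at most $t$. In particular, $N$ never exceeds the number of such patterns. The receiver gets the multiset of the $N$ outputs in the \emph{multiset model}, and only the underlying set in the \emph{non-multiset model}. In the multiset model, $\LL_m$ denotes the largest number of words that are consistent with one received multiset. Thus $\LL_m=1$ means that reconstruction is always unique. The main theorem of \cite{JLL} is as follows (we use the numbering of the arXiv version).

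\begin{theorem}[{\cite[Theorem 6]{JLL}}]\label{ThmOld}
Let $q\geq2$, $t\geq1$ and $n\geq2t+2$. In both models, the transmitted word is uniquely determined if
\begin{enumerate}
\item[(i)] at most $t$ deletions occur and $N\geq V_2(n,t)-V_2(\lceil n/2\rceil-1,t)+1$, or
\item[(ii)] exactly $t$ deletions occur and $N\geq\binom nt-\binom{\lceil n/2\rceil-1}{t}+1$.
\end{enumerate}
\end{theorem}

These bounds are sharp in the non-multiset model, and (i) is sharp in the multiset model for $t=1$ \cite[Theorem 7 and Proposition 8]{JLL}. For $t\geq2$, the multiset model was analysed in \cite{JLL} only for special types of wordpairs. Supported by computer searches with $t\in\{2,3\}$ and $n\leq12$, two families were suggested in \cite[Remark 16]{JLL} to be \emph{extremal}, that is, to require the most channels. To our knowledge, no better general bound than Theorem~\ref{ThmOld} has been stated for this model. The corresponding questions for insertions are treated in \cite{JLLP}, where the case of one insertion is solved.

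We determine the exact number of channels in the multiset model, in both cases (i) and (ii), for all $n\geq10^4t^{3/2}\sqrt{\ln(2t)}$ (Theorem~\ref{ThmMain}). For exactly $t$ deletions, Theorem~\ref{ThmOld} allows the receiver to miss at most a fraction $2^{-t}$ of all patterns. In our range, the correct fraction is of order $1/\sqrt t$. In the same range, both suggested families are extremal (Corollary~\ref{CorExtremal}). On the other hand, they are not extremal when $Kn^{5/6}\leq t\leq n/2-1$ for a suitable constant $K$ (Theorem~\ref{ThmShort}).

The problem is related to \emph{trace reconstruction} \cite{BKKM}, where symbols are deleted independently. There, polynomially many traces suffice at deletion rates up to $n^{-1/3-\varepsilon}$ by Chen, De, Lee, Servedio and Sinha \cite{CDLSS}, and quasipolynomially many suffice at every fixed rate \cite{BVW}. Such bounds do not yield exact numbers of channels, but we borrow some ideas from this area. Periodic stretches and the location of their ends play a central role in \cite{BKKM,CDLSS}. The choice of an aperiodic marker word is due to Robson \cite{Robson} and was applied to traces by Chase \cite{ChaseUpper}. Our counterexample for short words is the wordpair of Holden and Lyons \cite{HL}, in the form used in \cite{ChaseLower}.

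The paper is organized as follows. In Section~\ref{SecPatterns}, we state the main theorem, collect probabilistic estimates (Section~\ref{SecProb}) and prove the theorem (Section~\ref{SecProof}). In Section~\ref{SecExtremal}, we evaluate the formula for exactly $t$ deletions and discuss extremal wordpairs for long and for short words.

\section{Deletion patterns in the multiset model}\label{SecPatterns}

Let $\mu_\bx(\by)$ be the number of patterns $D$ with $D(\bx)=\by$. For $\bx,\bx'\in\Z_q^n$, define
$$\Delta_s(\bx,\bx')=\sum_{\by\in\Z_q^{n-s}}\max\{\mu_\bx(\by)-\mu_{\bx'}(\by),0\}.$$
With exactly $s$ deletions, the largest multiset obtainable from both words has size
$$\sum_{\by\in\Z_q^{n-s}}\min\{\mu_\bx(\by),\mu_{\bx'}(\by)\}=\binom ns-\Delta_s(\bx,\bx').$$
In particular, $\Delta_s$ is symmetric. The least number of channels that always distinguishes $\bx$ from $\bx'$ is therefore
\begin{equation}\label{EqPair}
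V_2(n,t)-\sum_{s=0}^t\Delta_s(\bx,\bx')+1\qquad\text{or}\qquad\binom nt-\Delta_t(\bx,\bx')+1,
\end{equation}
according as at most $t$ or exactly $t$ deletions occur.

\begin{example}
Let exactly two deletions occur in $\bx=001000$ and $\bx'=010000$. The words $0000$, $1000$, $0100$, $0010$ arise from $\bx$ with multiplicities $5,1,6,3$ and from $\bx'$ with multiplicities $5,4,6,0$. Hence $\Delta_2(\bx,\bx')=3$, and this pair requires $13$ channels. Theorem~\ref{ThmOld} asks for all $15$ patterns.
\end{example}

For $h\in[1,n-1]$ and $0\leq k\leq s\leq n-2$, let
$$F_{s,k}(h)=\binom{h-1}{k}\binom{n-h-1}{s-k}\qquad\text{and}\qquad M_s(h)=\max_{k\in[0,s]}F_{s,k}(h).$$
As a function of $k$, the quantity $F_{s,k}(h)$ is proportional to a hypergeometric distribution. It is thus unimodal, and its maximum is attained at $k=\lfloor h(s+1)/n\rfloor$. We can now state the main result.

\begin{theorem}\label{ThmMain}
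Let $q\geq2$, $t\geq1$ and $n\geq10^4\,t^{3/2}\sqrt{\ln(2t)}$. The following hold in the multiset model.
\begin{enumerate}
\item[(i)] With at most $t$ deletions in each channel, $\LL_m=1$ if and only if
$$N\geq V_2(n,t)-\min_{h\in[1,n-1]}\sum_{s=0}^tM_s(h)+1.$$
\item[(ii)] With exactly $t$ deletions in each channel, $\LL_m=1$ if and only if
$$N\geq\binom nt-\min_{h\in[1,n-1]}M_t(h)+1.$$
\end{enumerate}
In each case, the words $0^h10^{n-h-1}$ and $0^{h-1}10^{n-h}$ form an extremal wordpair for every $h$ attaining the minimum.
\end{theorem}

We shall use two elementary facts. First, every function $f$ from words to the real interval from $0$ to $1$ satisfies
\begin{equation}\label{EqTest}
\Delta_s(\bx,\bx')\geq\sum_{|D|=s}\bigl(f(D(\bx))-f(D(\bx'))\bigr).
\end{equation}
Second, let $\sigma$ be the cyclic shift, so that $\sigma(c\bz)=\bz c$ for a symbol $c$ and a word $\bz$ of length $n-1$. The patterns that delete this symbol $c$ produce the same multiset from $c\bz$ as from $\bz c$. Hence, for every function $f$,
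\begin{equation}\label{EqShift}
\sum_{\substack{D\subseteq[1,n]\\|D|=s}}\bigl(f(D(c\bz))-f(D(\bz c))\bigr)=\sum_{\substack{D\subseteq[1,n-1]\\|D|=s}}\bigl(f(cD(\bz))-f(D(\bz)c)\bigr).
\end{equation}

The necessity of the bounds in Theorem~\ref{ThmMain} comes from the following known result, for which \eqref{EqShift} gives a short proof.

\begin{lemma}[{\cite[Proposition 9]{JLL}}]\label{LemWeightOne}
For $h\in[1,n-1]$ and $s\in[0,n-2]$, we have
$$\Delta_s(0^h10^{n-h-1},0^{h-1}10^{n-h})=M_s(h).$$
\end{lemma}
\begin{proof}
The two words are $0\bz$ and $\bz0$, where $\bz=0^{h-1}10^{n-h-1}$. Exactly $F_{s,k}(h)$ patterns of size $s$ move the symbol $1$ of $\bz$ to position $h-k$. Put $F_{s,-1}(h)=F_{s,s+1}(h)=0$. By \eqref{EqShift}, the difference $\mu_{0\bz}-\mu_{\bz0}$ vanishes at the all-zero word and equals $F_{s,k+1}(h)-F_{s,k}(h)$ at the word whose only $1$ is in position $h-k$. By unimodality, the positive differences add up to $M_s(h)$.
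\end{proof}

The real task is to show that no other wordpair requires more channels. We first prove that a pair which comes close to the bound must differ, near its first difference, by a shift of one position at the end of a long run. For such pairs, we then count patterns exactly.

\subsection{Probabilities}\label{SecProb}

Let $D$ be a uniformly random pattern of size $t$. Then
$$\rho(\bx,\bx')=\Delta_t(\bx,\bx')\Big/\binom nt$$
is the total variation distance between the distributions of $D(\bx)$ and $D(\bx')$. This distance does not increase when the same map is applied to both outputs. It is unchanged when both words are reversed or when the symbols are renamed.

We say that $H$ is \emph{hypergeometric with parameters} $(a,b,t)$ if $\Pr[H=k]=\binom ak\binom b{t-k}/\binom{a+b}t$. In this case $\E H=ta/(a+b)$ and
$$\Var H\leq\frac{tab}{(a+b)^2}\leq\frac t4.$$
By Hoeffding's inequality \cite{Hoeffding}, each of the events $H\geq\E H+\lambda$ and $H\leq\E H-\lambda$ has probability at most $e^{-2\lambda^2/t}$ for $\lambda>0$. The next estimate is classical.

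\begin{lemma}\label{LemConc}
Let $H$ be a bounded integer-valued random variable and let $p\geq1$ be an integer. Then some set of $p$ consecutive integers contains $H$ with probability at least $p/\sqrt{12\Var H+p^2}$.
\end{lemma}
\begin{proof}
Let $Q$ be the largest such probability. Let $U$ be independent of $H$ and uniform on the real interval $[0,p)$. Then $H+U$ has variance $\Var H+p^2/12$ and a density bounded by $Q/p$. Among all densities with this bound, the uniform density on an interval of length $p/Q$ has the least variance, namely $p^2/(12Q^2)$. The claim follows.
\end{proof}

From now on, we write
$$\kappa=\lceil t/2\rceil\qquad\text{and}\qquad\beta=\frac1{\sqrt{3\kappa+1}},\qquad\text{so that}\qquad\frac1{2\sqrt t}\leq\beta\leq\frac12.$$

\begin{lemma}\label{LemSize}
Let $t\geq1$ and $n\geq2t+2$. Then $M_t(h)\geq\binom nt/(8\sqrt t)$ for all $h\in[1,n-1]$, and $M_t(\lfloor n/2\rfloor)\leq\beta\binom nt$.
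\end{lemma}
\begin{proof}
Lemma~\ref{LemConc} with $p=1$ gives $M_t(h)\geq\binom{n-2}t/\sqrt{3t+1}$. Since $\binom{n-2}t\geq\binom nt/4$, the first claim follows. For $h=\lfloor n/2\rfloor$, we have
$$2^tk!(t-k)!\,F_{t,k}(h)\leq\prod_{i=1}^k(n-2i)\prod_{j=1}^{t-k}(n+1-2j)\leq t!\binom nt,$$
because the $t$ factors in the middle are distinct elements of $[1,n]$. It remains to use the standard inequalities $2^{-t}\binom tk\leq4^{-\kappa}\binom{2\kappa}\kappa\leq\beta$.
\end{proof}

For the rest of Section~\ref{SecPatterns}, assume that $n\geq10^4t^{3/2}\sqrt{\ln(2t)}$, and put
$$\delta=\frac tn,\qquad R=\bigl\lceil2\sqrt{t\ln(2t)}\,\bigr\rceil,\qquad\eta=2e^{-2R^2/t}.$$
We have $R\leq3\sqrt{t\ln(2t)}$ and $\eta\leq2(2t)^{-8}$. Consequently,
\begin{equation}\label{EqParam}
\delta R\leq0.0003,\qquad R^2\geq2.77\,t,\qquad\eta\leq\frac\beta{64},\qquad\delta\leq0.0006\,\beta,\qquad t+1<\frac n{100}.
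\end{equation}
Note also that $D$ avoids any given set of $j$ positions with probability at least $1-j\delta$.

\begin{lemma}\label{LemLocal}
Let $120R<h\leq n-120R$ and let $k_0$ be an integer nearest to $\delta h$. There is an event $A$, depending only on $D$, with $\Pr[A]\geq1-\eta$ and the following property. If $A$ occurs and $|i-h|\leq118R$, then the output has a position $i-k_0$, and the symbol there originates from an input position in $[i-R,i+R]$.
\end{lemma}
\begin{proof}
Let $Z_j=|D\cap[1,j]|$, which is hypergeometric with mean $\delta j$. Let $A$ be the event that $Z_{h-120R}\geq k_0-R$ and $Z_{h+120R}\leq k_0+R$. Since $|\delta(h\pm120R)-k_0|<1$, Hoeffding's inequality gives $\Pr[A]\geq1-\eta$.

Suppose that $A$ occurs. At most $h-119R-k_0<i-k_0$ of the first $h-120R$ symbols survive, and at least $h+119R-k_0\geq i-k_0$ of the first $h+120R$ symbols survive. Thus the $(i-k_0)$th surviving symbol has a position $j$ with $|j-h|\leq120R$. Finally, $j=i-k_0+Z_j$ and $|Z_j-k_0|\leq R$.
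\end{proof}

\subsection{Wordpairs that are hard to distinguish}\label{SecProof}

By Lemmas~\ref{LemWeightOne} and~\ref{LemSize}, there is a wordpair with $\rho\leq\beta$. The following proposition is the central step. It describes the binary wordpairs that come within a factor $1.1$ of this value.

\begin{proposition}\label{PropShift}
Let $\bx,\bx'\in\Z_2^n$ be distinct words with $\rho(\bx,\bx')\leq1.1\beta$, and let $h$ be the first position in which they differ. Then $n/100<h<99n/100$. Moreover, after possibly interchanging $\bx$ and $\bx'$, we have $x'_i=x_{i+1}$ whenever $|i-h|\leq100R$.
\end{proposition}
\begin{proof}
Write $\rho=\rho(\bx,\bx')$ and note that $\rho\leq0.55$. Suppose that $h\leq120R$. With probability at least $0.96$, the pattern $D$ avoids $[1,h]$, and then the $h$th output symbol is the $h$th input symbol. This gives $\rho\geq0.92$, a contradiction. If $h>n-120R$, the same argument applies to the set $[h,n]$ and the $(h-t)$th output symbol. Hence $120R<h\leq n-120R$. Let $k_0$ and $A$ be as in Lemma~\ref{LemLocal}.

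\medskip
\noindent\textbf{Claim 1:} After possibly interchanging the words, there is $p\in[1,2R]$ such that $x'_i=x_{i+p}$ whenever $|i-h|\leq109R$.

\noindent\textit{Proof of Claim 1.}
Let $J=[h-110R,h+110R]$. With probability at least $1-\eta-240R\delta\geq0.92$, the event $A$ occurs and $D$ avoids $[h-120R+1,h+120R]$. In that case, the output factor in the positions $J-k_0$ equals the input factor in the positions $J+e$ for some $e\in[-R,R]$. If none of these factors of $\bx$ were equal to any of these factors of $\bx'$, we would have $\rho\geq0.84$. Hence there are $e,e'\in[-R,R]$ with $x_{i+e}=x'_{i+e'}$ for all $i\in J$. As $x_h\neq x'_h$, we have $e\neq e'$. We may assume that $e>e'$, and then $p=e-e'$ satisfies Claim~1.

\medskip
Put $W=50R$. The second claim is Robson's observation \cite{Robson}.

\medskip
\noindent\textbf{Claim 2:} One of $\bx_{[h-2W,h]}$ and $\bx'_{[h-2W,h]}$ has no period in $[1,W]$.

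\noindent\textit{Proof of Claim 2.}
Suppose that they have periods $p_0,p_1\in[1,W]$, respectively. The words agree before position $h$, so both periods apply to their common part. Thus $x_h=x_{h-p_0}=x_{h-p_0-p_1}=x_{h-p_1}=x'_h$, a contradiction. This proves Claim~2.

\medskip
Let $\bu$ be the factor given by Claim~2. Two occurrences of $\bu$ in any word start more than $W$ positions apart. By Claim~1, we can write $\bu=\bx_{[g+1,g+2W+1]}$ with $g+2W+1\in\{h,h+p\}$. Put
$$a=g-p\qquad\text{and}\qquad b=n-g-2W-1.$$
Then $0<a\leq h\leq n-b<n$ and $n-a-b=p+2W+1\leq103R$. By \eqref{EqParam}, it follows that
\begin{equation}\label{EqAvoid}
a+b\geq0.96\,n\qquad\text{and}\qquad\binom{a+b}t\geq(1-103R\delta)\binom nt\geq0.969\binom nt.
\end{equation}
Let $H$ be hypergeometric with parameters $(a,b,t)$, and put $P=p/\sqrt{12\Var H+p^2}$.

\medskip
\noindent\textbf{Claim 3:} We have $\rho\geq0.92P-\eta$.

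\noindent\textit{Proof of Claim 3.}
By Lemma~\ref{LemConc}, there is an integer $k$ with $\Pr[k-p<H\leq k]\geq P$. Since $P\geq1/\sqrt{3t+1}>\eta$, Hoeffding's inequality shows that $[k-p+1,k]$ contains an integer at distance less than $R$ from $\E H$. Both $\E H$ and $\delta h$ lie between $\delta a$ and $\delta(n-b)$. Hence $|\E H-k_0|\leq103R\delta+1/2<1$, and we obtain $|k-k_0|\leq3R$.

Let $m=g-k$. Define $o_j(\by)=1$ if $\by_{[j+1,j+2W+1]}=\bu$, and $o_j(\by)=0$ otherwise. We use the test function
$$f(\by)=\sum_{j=0}^{W-1}\Bigl(1-\frac jW\Bigr)o_{m+j}(\by).$$
At most one of the indicators in this sum is nonzero, so $0\leq f\leq1$. Moreover, $f$ depends only on the positions in $[m+1,m+3W]$. The bounds on $g$ and $k$ give
$$[m,m+3W+1]+k_0\subseteq[h-104R,h+55R].$$
By Lemma~\ref{LemLocal}, we thus have $m\geq1$ and $m+3W\leq n-t-1$. Furthermore, when $A$ occurs, the value of $f$ is determined by $D$ and the input symbols within distance $105R$ of $h$. The words $\bx'$ and $\sigma^p\bx$ agree in these positions by Claim~1. Therefore, by \eqref{EqTest},
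\begin{equation}\label{EqReplace}
\rho\geq\E f(D(\bx))-\E f(D(\bx'))\geq\E f(D(\bx))-\E f(D(\sigma^p\bx))-\eta.
\end{equation}

We pass from $\bx$ to $\sigma^p\bx$ one shift at a time. Let $r\in[0,p-1]$ and write $\sigma^r\bx=c\bz$. For every word $\by$ of length $n-t-1$, we have
$$f(c\by)-f(\by c)=o_{m-1}(\by)-\frac1W\sum_{j=0}^{W-1}o_{m+j}(\by)\geq o_{m-1}(\by)-\frac1W.$$
The word $\bz$ contains an occurrence of $\bu$ preceded by $g-r-1\geq a$ symbols and followed by $b+r\geq b$ symbols. Delete $k-r$ of the first $a$ symbols and $t-k+r$ of the last $b$ symbols of $\bz$. In the resulting word, $\bu$ is preceded by $g-k-1=m-1$ symbols. There are $\binom{a+b}t\Pr[H=k-r]$ such patterns. Hence \eqref{EqShift} and \eqref{EqAvoid} give
$$\E f(D(\sigma^r\bx))-\E f(D(\sigma^{r+1}\bx))\geq0.969\Pr[H=k-r]-\frac1W.$$
Summing over $r$ and using \eqref{EqReplace}, we get $\rho\geq0.969P-p/W-\eta$. Finally, $p/P\leq\sqrt{3t+4R^2}\leq2.3R$ by \eqref{EqParam}, so that $p/W\leq0.046P$. This proves Claim~3.

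\medskip
Since $\rho\leq1.1\beta$ and $\eta\leq\beta/64$, Claim~3 implies that $P\leq1.22\beta$. In particular, $P^2/\beta^2<1.5$. If $p\geq2$, then
$$\frac{P^2}{\beta^2}\geq\frac{4(3\kappa+1)}{3t+4}\geq\frac{4(3\kappa+1)}{6\kappa+4}\geq1.6,$$
which is impossible. Thus $p=1$. If $h\leq n/100$ or $h\geq99n/100$, then $\min\{a,b\}\leq n/100$, and hence $\Var H\leq t/96$ by \eqref{EqAvoid}. In that case $P^2/\beta^2\geq(3\kappa+1)/(\kappa/4+1)\geq3.2$, which is again impossible.
\end{proof}

A deletion pattern can displace a symbol by as many as $t$ positions. For an exact count, we therefore need the shift relation within distance $t$ of $h$, and $t$ may be much larger than $100R$. We obtain this by applying Proposition~\ref{PropShift} a second time, to rotated words.

\begin{proposition}\label{PropRigid}
Let $\bx,\bx'\in\Z_2^n$ be distinct words with $\rho(\bx,\bx')\leq1.05\beta$. After possibly interchanging the two words and interchanging the symbols $0$ and $1$, there is $h\in[t+2,n-t-1]$ such that
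\begin{equation}\label{EqRigid}
\bx_{[h-t,h+1]}=0^{t+1}1\qquad\text{and}\qquad x'_i=x_{i+1}\ \text{ for all }i\in[h-t,h+t].
\end{equation}
\end{proposition}
\begin{proof}
Take $h$ and the order of the words from Proposition~\ref{PropShift}. Then $h\in[t+2,n-t-1]$ by \eqref{EqParam}. Let $k_0$ and $A$ be as in Lemma~\ref{LemLocal}. For $h-100R\leq i<h$, we have $x_i=x'_i=x_{i+1}$. We may thus assume that
$$\bx_{[h-100R,h+1]}=0^{100R+1}1\qquad\text{and}\qquad\bx'_{[h-100R,h]}=0^{100R}1.$$

Define a map $\Phi$ on output words as follows. It finds the first symbol $1$ in or after position $h-2R-k_0$ and shifts the word cyclically so that this symbol comes first. If there is no such symbol, the word is left unchanged.

When $A$ occurs, the output symbol in position $h-2R-k_0$ originates from $[h-3R,h-R]$. If also $h+1\notin D$, then the symbol selected in $D(\bx)$ is $x_{h+1}$. In that case $\Phi(D(\bx))=D^*(\sigma^h\bx)$, where $D^*$ is the translate of $D$ by $-h$ modulo $n$. The pattern $D^*$ is again uniform. Hence the distributions of $\Phi(D(\bx))$ and $D(\sigma^h\bx)$ are at total variation distance at most $\eta+\delta$. The same holds for $\Phi(D(\bx'))$ and $D(\sigma^{h-1}\bx')$, with $x'_h$ as the selected symbol. By \eqref{EqParam},
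$$\rho(\sigma^h\bx,\sigma^{h-1}\bx')\leq\rho(\bx,\bx')+2(\eta+\delta)\leq1.1\beta.$$

If $\sigma^h\bx\neq\sigma^{h-1}\bx'$, we apply Proposition~\ref{PropShift} to these two words and to their reversals. Since $t+1<n/100$, we find in any case that they agree in their first $t+1$ and last $t+1$ positions. This means that $x_{i+1}=x'_i$ for all $i\in[h-t-1,h+t]$. For $h-t\leq i<h$, it follows that $x_i=x'_i=x_{i+1}$, and so $\bx_{[h-t,h]}=0^{t+1}$.
\end{proof}

The next lemma involves no error terms, and it holds regardless of the symbols not mentioned in \eqref{EqRigid}.

\begin{lemma}\label{LemExact}
Let $h\in[t+2,n-t-1]$ and let $\bx,\bx'\in\Z_2^n$ satisfy \eqref{EqRigid}. Then $\Delta_s(\bx,\bx')\geq M_s(h)$ for every $s\in[0,t]$.
\end{lemma}
\begin{proof}
Fix $k\in[0,s]$. Let $f(\by)=1$ if $\by$ is zero in all positions of $[h-t,h-k]$, and let $f(\by)=0$ otherwise. Under a pattern $D$ of size $s$, the $j$th output symbol originates from $[j,j+s]$. The words $\bx'$ and $\sigma\bx$ agree on $[h-t,h+t]$, so $f(D(\bx'))=f(D(\sigma\bx))$ for every such $D$. Write $\bx=c\bz$, so that $\bz_{[h-t-1,h]}=0^{t+1}1$. By \eqref{EqTest} and \eqref{EqShift},
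$$\Delta_s(\bx,\bx')\geq\sum_{\substack{D\subseteq[1,n-1]\\|D|=s}}\bigl(f(cD(\bz))-f(D(\bz)c)\bigr).$$

Let $\by=D(\bz)$, a word of length at least $h$. We have $f(c\by)=1$ exactly when $\by$ is zero on $[h-t-1,h-k-1]$, and $f(\by c)=1$ exactly when $\by$ is zero on $[h-t,h-k]$. The symbol $y_{h-t-1}$ originates from $[h-t-1,h-1]$ and is therefore always $0$. Consequently, every term of the sum is nonnegative.

Suppose that $D$ consists of $k$ elements of $[1,h-1]$ and $s-k$ elements of $[h+1,n-1]$. Then $y_{h-k}=z_h=1$, and the symbols of $\by$ in $[h-t-1,h-k-1]$ originate from $[h-t-1,h-1]$. Hence the corresponding term equals $1$. There are $F_{s,k}(h)$ such patterns, and $k$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
By \eqref{EqPair} and Lemma~\ref{LemWeightOne}, it suffices to find, for any distinct $\bx,\bx'\in\Z_q^n$, an index $h\in[1,n-1]$ with
\begin{equation}\label{EqGoal}
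\Delta_t(\bx,\bx')\geq M_t(h)\qquad\text{and}\qquad\sum_{s=0}^t\Delta_s(\bx,\bx')\geq\sum_{s=0}^tM_s(h).
\end{equation}
As in \cite{JLL}, we first map the alphabet to $\{0,1\}$ so that the two words remain distinct. This map commutes with deletions, so it does not increase any $\Delta_s$. We may therefore assume that the words are binary.

If $\rho(\bx,\bx')\leq1.05\beta$, then \eqref{EqGoal} follows from Proposition~\ref{PropRigid} and Lemma~\ref{LemExact}. Otherwise, take $h=\lfloor n/2\rfloor$. Comparison with a geometric series gives $V_2(n,t-1)\leq\frac t{n-2t}\binom nt\leq2\delta\binom nt$. Hence, by Lemma~\ref{LemSize} and \eqref{EqParam},
$$\sum_{s=0}^tM_s(h)\leq M_t(h)+V_2(n,t-1)\leq(\beta+2\delta)\binom nt<1.05\beta\binom nt<\Delta_t(\bx,\bx').$$
This implies both inequalities in \eqref{EqGoal}.
\end{proof}

\section{Extremal wordpairs}\label{SecExtremal}

In this section, exactly $t$ deletions occur in each channel. We first evaluate the minimum in Theorem~\ref{ThmMain}(ii), and then show that the formula breaks down when $t$ is large compared with $n$.

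\subsection{Long words}

Below, we regard $F_{t,k}(h)$ as a polynomial in the real variable $h$. Recall that $\kappa=\lceil t/2\rceil$.

\begin{proposition}\label{PropMin}
Let $t\geq1$, $n\geq2t+2$ and $\nu=n/(t+1)$. Then $M_t(h)\geq F_{t,\kappa}(\kappa\nu)$ for all $h\in[1,n-1]$. If $\kappa\nu$ is an integer, then equality holds for $h=\kappa\nu$.
\end{proposition}
\begin{proof}
Let $B(j)=\binom{j\nu}j$ and $G_j=\frac{\nu-1}{\nu^2}B(j)B(t+1-j)$ for $j\in[0,t+1]$. For $j\geq1$, we have
$$\binom{j\nu-1}j=\frac{\nu-1}\nu B(j)\qquad\text{and}\qquad\binom{j\nu-1}{j-1}=\frac1\nu B(j).$$
For $j=0$, the first relation holds with $\geq$ in place of equality. Thus, for $k\in[0,t]$, we have $F_{t,k}(k\nu)\geq G_k$ and $F_{t,k}((k+1)\nu)\geq G_{k+1}$. Moreover, $F_{t,\kappa}(\kappa\nu)=G_\kappa$.

Given $h$, let $k=\lfloor h/\nu\rfloor$. Between $k\nu$ and $(k+1)\nu$, the polynomial $F_{t,k}$ is a product of positive affine functions, and hence it is log-concave. Therefore $M_t(h)=F_{t,k}(h)\geq\min\{G_k,G_{k+1}\}$.

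Since $G_j=G_{t+1-j}$, the smallest $G_j$ is $G_\kappa$, provided that $B$ is log-convex. To verify this, extend $B$ to real $j\geq0$ by the gamma function. The standard integral for the trigamma function gives, for $r,j>0$,
$$\frac{d^2}{dj^2}\ln\Gamma(rj+1)=\int_0^\infty ve^{-jv}\varphi_v(r)\,dv,\qquad\text{where }\varphi_v(r)=\frac1{e^{v/r}-1}.$$
The function $\varphi_v(r)/r$ is increasing in $r$, so $\varphi_v(\nu)\geq\varphi_v(1)+\varphi_v(\nu-1)$. Hence $(\ln B)''\geq0$, as required. Finally, if $h=\kappa\nu$ is an integer, then $k=\kappa$ and $M_t(h)=F_{t,\kappa}(\kappa\nu)$.
\end{proof}

Combining Proposition~\ref{PropMin} with Theorem~\ref{ThmMain}(ii), we confirm both suggestions of \cite[Remark 16]{JLL} for long words.

\begin{corollary}\label{CorExtremal}
Let $q\geq2$, $t\geq1$ and $n\geq10^4t^{3/2}\sqrt{\ln(2t)}$, and let exactly $t$ deletions occur in each channel of the multiset model.
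\begin{enumerate}
\item[(i)] If $t$ is odd and $n$ is even, then the wordpair $0^{n/2}10^{n/2-1}$, $0^{n/2-1}10^{n/2}$ is extremal, and $\LL_m=1$ if and only if
$$N\geq\binom nt-\binom{n/2-1}{(t-1)/2}\binom{n/2-1}{(t+1)/2}+1.$$
\item[(ii)] If $t$ is even and $n=2r(t+1)$ for an integer $r$, then the wordpair $0^{rt}10^{r(t+2)-1}$, $0^{rt-1}10^{r(t+2)}$ is extremal, and $\LL_m=1$ if and only if
$$N\geq\binom nt-\binom{rt-1}{t/2}\binom{r(t+2)-1}{t/2}+1.$$
\end{enumerate}
\end{corollary}

\begin{remark}
Let $t$ be fixed and let $n\to\infty$ through all integers. By Proposition~\ref{PropMin}, the minimum of $M_t$ lies between $F_{t,\kappa}(\kappa\nu)$ and $M_t(\lceil\kappa\nu\rceil)=F_{t,\kappa}(\lceil\kappa\nu\rceil)$. Hence the required number of channels is $(1-\gamma_t+o(1))\binom nt$, where
$$\gamma_t=\binom t\kappa\frac{\kappa^\kappa(t+1-\kappa)^{t-\kappa}}{(t+1)^t}.$$
For $t=2,3,4$, we get $\gamma_t=4/9$, $3/8$, $216/625$. The corresponding fractions in Theorem~\ref{ThmOld} are $1/4$, $1/8$, $1/16$.
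\end{remark}

\subsection{Short words}

In the non-multiset model, words of weight one are extremal for all $n\geq2t+2$. The same is not true in the multiset model. For a fixed deletion probability, Holden and Lyons \cite[Proposition 1.4]{HL} showed that two alternating words with a displaced defect have traces at total variation distance $O(n^{-3/4})$. We need the dependence of such a bound on the deletion probability. We derive it by following their division of the words into blocks.

\begin{theorem}\label{ThmShort}
There is an absolute constant $K$ with the following property. If $Kn^{5/6}\leq t\leq n/2-1$, then some distinct $\bx,\bx'\in\Z_2^n$ satisfy
$$\Delta_t(\bx,\bx')<\min_{h\in[1,n-1]}M_t(h).$$
For these parameters, the number of channels in Theorem~\ref{ThmMain}(ii) does not suffice, and none of the wordpairs of Lemma~\ref{LemWeightOne} is extremal.
\end{theorem}
\begin{proof}
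We take $K\geq1$, so that $n\geq64$. All implied constants below are absolute. Let $\ell=\lfloor(n-3)/4\rfloor$ and
$$\bx=(01)^\ell\,1\,(01)\,(01)^\ell\,0^{n-4\ell-3},\qquad\bx'=(01)^\ell\,(01)\,1\,(01)^\ell\,0^{n-4\ell-3}.$$
Each word consists of $2\ell$ outer blocks $01$, one middle block $01$, a lone symbol $1$ and a padding of zeros.

Delete every symbol independently with probability $\theta=t/(2n)<1/4$, and let $\tau$ be the total variation distance between the two outputs. The output length reveals the number $S$ of deletions. Hence $\tau=\E\rho_S$, where $\rho_s=\Delta_s(\bx,\bx')/\binom ns$. The sequence $\rho_s$ is nonincreasing, since a further random deletion cannot increase the distance. Markov's inequality gives $\Pr[S\leq t]\geq1/2$, and so $\rho_t\leq2\tau$.

To bound $\tau$, we condition on the following data, which have the same distribution for both words: the output of the padding, whether the lone $1$ survives, whether the middle block is entirely deleted, and the number $u$ of outer blocks that are entirely deleted. If the lone $1$ or the whole middle block is deleted, then the two conditional output distributions coincide.

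Otherwise, the output before the padding is the concatenation of a sequence $\omega$ of $2\ell-u+2$ pieces from $\{01,0,1\}$. The pieces coming from blocks are independent and identically distributed, and each of them equals $1$ with probability $\alpha=\theta/(1+\theta)\geq\theta/2$. The lone $1$ is piece number $I+1$ for $\bx$ and piece number $I+2$ for $\bx'$, where $I$ is hypergeometric with parameters $(\ell,\ell,2\ell-u)$.

Put $\pi_i=\Pr[I=i]$. Let $\chi_i$ be the indicator of $\omega_i=1$, and take as a reference measure the one under which all the pieces are independent and distributed like the pieces of blocks. The two distributions of $\omega$ then have the densities $\alpha^{-1}\sum_i\pi_{i-1}\chi_i$ and $\alpha^{-1}\sum_i\pi_{i-2}\chi_i$. Their difference has mean zero and variance at most $\alpha^{-1}\sum_i(\pi_i-\pi_{i-1})^2$. By the Cauchy--Schwarz inequality, the conditional total variation distance is at most
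\begin{equation}\label{EqCond}
\Bigl(\alpha^{-1}\sum_i(\pi_i-\pi_{i-1})^2\Bigr)^{1/2}.
\end{equation}

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. Thus the characteristic function $\phi$ of $I$ satisfies
$$|\phi(\xi)|^2\leq e^{-4v\sin^2(\xi/2)}\leq e^{-4v\xi^2/\pi^2}\quad\text{for }|\xi|\leq\pi,\qquad\text{where }v=\Var I=\frac{u(2\ell-u)}{4(2\ell-1)}.$$
For $v>0$, Parseval's identity gives
$$\sum_i(\pi_i-\pi_{i-1})^2\leq\frac1{2\pi}\int_{-\pi}^{\pi}\xi^2e^{-4v\xi^2/\pi^2}\,d\xi=O(v^{-3/2}).$$

The number $u$ is binomial with parameters $2\ell$ and $\theta^2$. By the Chernoff bound, we have $\ell\theta^2\leq u\leq3\ell\theta^2$ except with probability at most $2e^{-\ell\theta^2/6}=O((\ell\theta^2)^{-3/4})$. For such $u$, we have $v\geq\ell\theta^2/8$. Together with \eqref{EqCond}, this yields
$$\rho_t\leq2\tau=O\bigl(\theta^{-1/2}(\ell\theta^2)^{-3/4}\bigr)=O\bigl(n^{5/4}t^{-2}\bigr).$$
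If $t\geq Kn^{5/6}$ and $K$ is large enough, then $\rho_t<1/(8\sqrt t)$. The claim now follows from Lemma~\ref{LemSize}.
\end{proof}

\begin{remark}
The formula of Theorem~\ref{ThmMain}(ii) thus holds for $t$ up to order $n^{2/3}/(\ln n)^{1/3}$, and it fails from order $n^{5/6}$ up to $n/2-1$. We have not determined where the transition takes place. The constant $10^4$ has not been optimized, and our proof does not cover small lengths such as those in the computer searches of \cite{JLL}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Lev1} V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{Lev2} V.~I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \emph{J. Combin. Theory Ser. A}, vol.~93, no.~2, pp.~310--332, 2001.

\bibitem{GY} R.~Gabrys and E.~Yaakobi, ``Sequence reconstruction over the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, pp.~2924--2931, 2018.

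\bibitem{PGK} V.~L.~P. Pham, K.~Goyal, and H.~M. Kiah, ``Sequence reconstruction problem for deletion channels: a complete asymptotic solution,'' arXiv:2111.04255, 2021.

\bibitem{JLL} V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``On unique error patterns in the Levenshtein's sequence reconstruction model,'' arXiv:2406.14125, 2024. Journal version: \emph{IEEE Trans. Inf. Theory}, 2025, doi:10.1109/TIT.2025.3568068.

\bibitem{JLLP} V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj, ``Unique insertion error patterns in Levenshtein's reconstruction problem,'' arXiv:2607.06181, 2026.

\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor, ``Reconstructing strings from random traces,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2004, pp.~910--918.

\bibitem{CDLSS} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha, ``Polynomial-time trace reconstruction in the low deletion rate regime,'' arXiv:2012.02844, 2020.

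\bibitem{BVW} A.~Burudgunte, P.~Valiant, and H.~Wang, ``Quasipolynomial trace reconstruction,'' arXiv:2607.04073, 2026.

\bibitem{Robson} J.~M. Robson, ``Separating strings with small automata,'' \emph{Inform. Process. Lett.}, vol.~30, pp.~209--214, 1989.

\bibitem{ChaseUpper} Z.~Chase, ``Separating words and trace reconstruction,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2021, pp.~21--31.

\bibitem{HL} N.~Holden and R.~Lyons, ``Lower bounds for trace reconstruction,'' \emph{Ann. Appl. Probab.}, vol.~30, no.~2, pp.~503--525, 2020.

\bibitem{ChaseLower} Z.~Chase, ``New lower bounds for trace reconstruction,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~57, no.~2, pp.~627--643, 2021.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{VM} V.~A. Vatutin and V.~G. Mikhailov, ``Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,'' \emph{Theory Probab. Appl.}, vol.~27, no.~4, pp.~734--743, 1982.

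\end{thebibliography}

\end{document}
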